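# A Nearly Quadratic Lower Bound for Horn Propagation of Irrelevance in Incomplete Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong and Zhang showed in 2025 that relevance for stability of verification in incomplete argumentation frameworks is decidable in polynomial time under complete semantics. We study how far their procedure can be improved. In a framework with $n$ arguments and size $m$, Horn programs of size $O(m)$ detect when a set of arguments has become stable, and programs of size $O(nm)$ detect when a given attack has become irrelevant. We prove, without any complexity assumption, that the second bound is optimal up to a polylogarithmic factor at each density $m=\Theta(n^{1+1/\ell})$, where $\ell\ge1$ is a fixed integer. The lower bound also covers unit propagation on CNF encodings. For unrestricted algorithms we obtain nearly quadratic lower bounds under the Hitting Set conjecture or the $k$-Cycle hypothesis. Still under complete semantics, we list all relevant actions in time $O(\min\{nm,n^{2.92}\})$ and all strongly relevant actions in time $O(m\log m)$.

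**Keywords:** Abstract argumentation · Incomplete knowledge · Relevance · Lower bounds

## 1 Introduction

An *argumentation framework* (AF) [8] is a directed graph of arguments and attacks, and a semantics selects its acceptable sets of arguments, called extensions. An *incomplete argumentation framework* (IAF) [6] also has elements whose existence is unknown. An inquiry resolves these one at a time, and resolving all of them produces a *completion*.

Suppose the inquiry is meant to decide whether a set $S$ is an extension. It can stop once all remaining completions agree, in which case $S$ is *stable*. Until then, it should skip the *irrelevant* elements, which can no longer affect the answer. Odekerken, Borg and Bex [17] introduced relevance in IAFs for the status of one argument. Xiong and Zhang [21] carried it over to the verification of a set, and added *strong relevance* for actions that are unavoidable if a given status is to be reached.

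Under admissible and stable semantics, the conditions for relevance in [21] are local and can be checked in linear time. Complete semantics is the difficult tractable case. There, Theorem 1 of [21] may examine the whole framework once for every target of an argument, which costs quadratic time for a single attack. We ask whether this repetition can be avoided.

The procedure of [21] can be carried out by *propagation*, that is, by forward chaining of Horn rules from the answers obtained so far. Unit propagation in SAT encodings is another instance of this model. Within the model we prove that the repetition is necessary. For an IAF with $n$ arguments and size $m$, under complete semantics, our contributions are as follows.

1. Horn programs of size $O(m)$ detect stability, and programs of size $O(nm)$ detect the irrelevance of a given attack. For each fixed integer $\ell\ge1$ there are IAFs with $m=\Theta(n^{1+1/\ell})$ in which the latter task needs $nm/(\log n)^{O(1)}$ rules (Theorem 1).
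2. Any $O(m^{2-\varepsilon})$-time algorithm for one relevance query would refute both the Hitting Set conjecture and the $k$-Cycle hypothesis (Proposition 4).
3. All relevant actions can be listed in time $O(\min\{nm,n^{2.92}\})$ (Theorem 2). Applying the tests of [21] to every action gives $O(m^2)$.
4. All strongly relevant actions can be listed in time $O(m\log m)$ (Theorem 3). A similar bound for grounded semantics would refute the Orthogonal Vectors conjecture (Proposition 5).

Section 2 fixes notation. Section 3 treats relevance and Section 4 strong relevance. Section 5 discusses earlier work and the limits of the results, and Section 6 concludes.

## 2 Preliminaries

**Frameworks and semantics.** Let $F=\langle\mathcal A,\mathcal R\rangle$ be an AF and $S\subseteq\mathcal A$. We write $S^+_F$ for the set of arguments attacked by $S$. The set $S$ *defends* $a$ if every attacker of $a$ lies in $S_F^+$. It is *complete* ($\mathtt{co}$) if it contains no attack and equals the set of arguments it defends. The *grounded* ($\mathtt{gr}$) extension is the least complete set, obtained by iterating defence from $\emptyset$.

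**Incomplete frameworks.** We work with IAFs $I=\langle\mathcal A,\mathcal R,\mathcal R^?\rangle$ having *certain* attacks $\mathcal R$ and *uncertain* attacks $\mathcal R^?$. Attacks of either kind are *possible*. Put $n=|\mathcal A|$ and $m=|\mathcal A|+|\mathcal R|+|\mathcal R^?|$.

An *action* is the addition or the removal of an uncertain attack. Taking actions on some uncertain attacks gives a *partial completion*, and taking actions on all of them gives a *completion*.

Uncertain arguments need no separate treatment. Put a new unattacked argument into $S$, and represent the absence of an uncertain argument by an uncertain attack on it from the new one. This linear transformation preserves the status of $S$ under every resolution of the uncertainty ([21, Proposition 2], following [15]).

**Definition 1 ([21]).** In a completion, $S$ has status *$\sigma$-true* if it is a $\sigma$-extension, and *$\sigma$-false* otherwise. Let $j$ be a status.

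- $S$ is *stable-$j$* if it has status $j$ in all completions.
- An action on $r$ is *$j$-relevant* if some completion that takes it gives $S$ status $j$, while changing only $r$ in that completion changes the status.
- The attack $r$ is *$\sigma$-irrelevant* if neither action on it is $\sigma$-true-relevant.
- If some completion gives $S$ status $j$, an action is *strongly $j$-relevant* when all such completions take it.

The last item is the equivalent form in [21, Proposition 6]. An action is $\sigma$-false-relevant iff its opposite is $\sigma$-true-relevant. We therefore use *relevant* for $\mathtt{co}$-true-relevant and *irrelevant* for $\mathtt{co}$-irrelevant.

**Horn programs.** A *Horn program* is a finite set of propositional rules $a\leftarrow b_1,\dots,b_t$ with $t\ge0$. Auxiliary atoms and recursion are allowed. Its *size* is the number of occurrences of atoms. The *facts* of a partial completion are $r^+$ for each added attack $r$ and $r^-$ for each removed one.

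**Definition 2.** Fix $I$ and $S$. A Horn program with goal atom $g$ *detects* a property if, for every partial completion $I'$, it derives $g$ from the facts of $I'$ iff $I'$ has the property. For the irrelevance of $r$, only those $I'$ in which $r$ is still uncertain are considered.

Stability and irrelevance persist when more attacks are resolved, so some program always detects them. The program may depend on $I$ and $S$ in any way.

**Cores.** In a digraph, let $P\subseteq X$ be sets of vertices. Let $\operatorname{core}(X,P)$ be the largest $U\subseteq X$ such that each vertex of $U\setminus P$ has an in-neighbour in $U$. It consists of the vertices reachable, inside $X$, from $P$ or from a cycle, where loops count as cycles. It is monotone in $X$ and $P$. It is computed in linear time by repeatedly deleting vertices outside $P$ that have no in-neighbour left.

We write $\operatorname{core}(X)=\operatorname{core}(X,\emptyset)$ and call $U$ *source-free* if $\operatorname{core}(U)=U$.

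## 3 Relevance under Complete Semantics

In this section we express relevance through cores, prove the lower bounds, and then give the listing algorithm.

### 3.1 Characterization of relevance

Fix $I$ and $S$, and let $G$ be the digraph of possible attacks on $V=\mathcal A\setminus S$. The letters $s,s'$ denote members of $S$, and $u,v$ denote members of $V$. We use the following sets:

- $M$, the vertices on which $S$ has no possible attack;
- $S_I^+$, the vertices on which $S$ has a certain attack;
- $W$, the vertices outside $S_I^+$ that have no certain attack on $S$;
- $C(v)$, the certain attackers of $v$ in $V$.

A set $U$ is *feasible* if it is source-free, $M\subseteq U\subseteq W$, and no certain attack lies inside $S$. For a completion $F$ put $U_F=V\setminus S^+_F$. For a feasible $U$, let $F_U$ be the completion that removes the uncertain attacks into $S$ and those from $S$ into $U$, and adds all others.

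**Lemma 1.** *$S$ is complete in $F$ iff none of the following violations occurs:*

- *$\mathrm V_1(r)$: an attack $r$ inside $S$ is present;*
- *$\mathrm V_2(v)$: $v\in U_F$ attacks $S$;*
- *$\mathrm V_3(v)$: $v\in U_F$ has no attacker in $U_F$.*

*In that case $U_F$ is feasible. Conversely, if $U$ is feasible, then $S$ is complete in $F_U$ and $U_{F_U}=U$.*

*Proof.* Excluding $\mathrm V_1$ and $\mathrm V_2$ says that $S$ contains no attack and defends its members. Such an $S$ defends no member of $S^+_F$, and it defends $v\in U_F$ iff $\mathrm V_3(v)$ occurs. This proves the equivalence and the feasibility of $U_F$.

In $F_U$, every vertex outside $U$ is attacked by $S$, because $M\subseteq U$. No attack joins $S$ and $U$, because $U\subseteq W$. All edges of $G$ are present and no attack inside $S$ is, so there is no violation. ∎

A violation *forces* an action if every completion in which it occurs takes that action.

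**Lemma 2.** *The violations behave as follows, where only actions on uncertain attacks are meant.*

1. *$\mathrm V_1(r)$ can occur for each possible $r$ inside $S$. It forces only the addition of $r$.*
2. *$\mathrm V_2(v)$ can occur iff $v\notin S_I^+$ and $v$ has a possible attack on $S$. It then forces exactly the removal of all $(s,v)$, and the addition of the attack from $v$ on $S$ if only one is possible.*
3. *$\mathrm V_3(v)$ can occur iff $v\notin S_I^+$ and $C(v)\cap(M\cup\{v\})=\emptyset$. It then forces exactly the removal of all $(s,v)$, the removal of $(u,v)$ for $u\in M\cup\{v\}$, and the addition of $(s,u)$ whenever $u\in C(v)$ and this is the only possible attack from $S$ on $u$.*

*Proof.* Item 1 is immediate. The other two violations require all $(s,v)$ to be absent. In addition, $\mathrm V_2(v)$ requires some $(v,s)$. For each in-neighbour $u$ of $v$, $\mathrm V_3(v)$ requires that $(u,v)$ be absent or, if $u\ne v$, that some $(s,u)$ be present. These requirements concern disjoint sets of attacks, so each can be examined separately. ∎

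Let $T(P,D)$ state that some feasible set contains $P$ and avoids $D$. If no certain attack lies inside $S$, then
$$T(P,D)\iff M\cup P\subseteq\operatorname{core}(W\setminus D).$$
So each such test takes linear time. By Lemmas 1 and 2, deciding stability does too. The next proposition restates [21, Theorem 1] in these terms.

**Proposition 1.** *The relevant actions are exactly the following.*

- *(a) Removal of $(s,s')$, if $T(\emptyset,\emptyset)$.*
- *(b) Removal of $(v,s)$, if $T(\{v\},\emptyset)$.*
- *(c) Addition of $(u,v)$, if $T(\{u,v\},C(v))$.*
- *(d) Addition of $(s,v)$ with $v\notin S_I^+$, if $v$ has a possible attack on $S$ and $T(\emptyset,\{v\})$, or if $v\notin C(v)$ and $T(\emptyset,C(v)\cup\{v\})$.*
- *(e) Removal of $(s,u)$, if $T(\{u,v\},C(v)\setminus\{u\})$ for some out-neighbour $v\ne u$ of $u$ in $G$.*

*Proof.* Adding an attack into $S$, or removing one inside $V$, leaves $U_F$ unchanged and repairs no violation. So only the five listed kinds of action can be relevant.

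(⇒) Let $S$ be complete in $F$, and suppose that reversing the action creates a violation. We check that $U_F$ passes the test. This is clear in (a). In (b), we must have $v\in U_F$. In (c), $v\in U_F$ and $u$ is its only attacker in $U_F$.

In (d), the reversal adds $v$ to $U_F$, so $v\notin S_I^+$. The new violation is $\mathrm V_2(v)$ or $\mathrm V_3(v)$, and these give the two alternatives. In (e), the reversal deletes $u$ from $U_F$, so some $v\in U_F\setminus\{u\}$ had $u$ as its only attacker in $U_F$.

(⇐) Let $U$ pass the test and start from $F_U$. In (a) and (b), leave it unchanged. In (c) and (e), remove the attacks on $v$ from $U\setminus\{u\}$, all of which are uncertain. In (d), remove the attacks from $S$ on $v$ other than $(s,v)$. Then make an attack from $v$ on $S$ present in the first alternative, or remove all uncertain attacks from $V$ on $v$ in the second. In every case $S$ is still complete, and reversing the action creates a violation. ∎

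**Example 1.** Let $S=\{s\}$. Take the certain attacks $(p,p),(p,h),(p,y),(y,t),(h,x)$ and the uncertain attacks $(s,h),(s,y),(y,x)$. Removal of $(s,h)$ is relevant by (e), with $v=x$. Now add $(y,x)$. Every feasible set contains $t$ and hence $y$, so $(s,h)$ becomes irrelevant, although $S$ is not yet stable. Thus the certain attackers of $x$ specify which vertices a path from $p$ to $t$ must avoid.

**Proposition 2.** *Each of "$S$ is stable-$\mathtt{co}$-true" and "$S$ is stable-$\mathtt{co}$-false" is detected by a Horn program of size $O(m)$. The irrelevance of any given attack is detected by a program of size $O(nm)$.*

*Proof.* Include $r^+$ as a rule with empty body for each certain attack $r$. With all attacks ranging over the possible attacks of $I$, take the rules
$$\begin{aligned}
&\mathit{out}_v\leftarrow(s,v)^+,&&\mathit{out}_v\leftarrow(v,s)^+,&&\mathit{out}_v\leftarrow\textstyle\bigwedge_u\mathit{off}_{uv},\\
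&\mathit{off}_{uv}\leftarrow(u,v)^-,&&\mathit{off}_{uv}\leftarrow\mathit{out}_u,&&\mathit{must}_v\leftarrow\textstyle\bigwedge_s(s,v)^-,\\
&\mathit{fail}\leftarrow\mathit{out}_v,\mathit{must}_v,&&\mathit{fail}\leftarrow(s,s')^+.
\end{aligned}$$
In any partial completion they derive $\mathit{out}_v$ iff $v\notin\operatorname{core}(W)$, and $\mathit{must}_v$ iff $v\in M$. Hence they derive $\mathit{fail}$ iff $S$ is stable-$\mathtt{co}$-false. By Lemma 2, "no violation can occur" is a positive formula of size $O(m)$ in the facts and the atoms $\mathit{must}_v$. This handles stable-$\mathtt{co}$-true.

For a test $T(P,D)$ of Proposition 1, use a fresh copy of these rules. Add $\mathit{fail}\leftarrow\mathit{out}_x$ for $x\in P$. Add a rule deriving $\mathit{out}_x$ whenever $x\in D$, noting that $x\in C(v)$ is expressed by $(x,v)^+$. Irrelevance is then a positive combination, of size $O(m)$, of facts and the failures of at most $n+2$ tests. ∎

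### 3.2 Lower bounds for relevance

We enlarge Example 1 so that $h$ has many targets, each asking its own reachability question. Two binary trees allow a target to select the ends of a path with few attackers.

**Definition 3.** Let $k\ge3$, and let $H$ be a digraph with layers $L_0,\dots,L_{k-1}$ whose edges go from $L_i$ to $L_{i+1\bmod k}$. Assume that $L_0$ is nonempty and that each of its vertices has an in-neighbour and an out-neighbour.

Take two binary trees of logarithmic depth, with new roots and inner nodes. One is directed from its root $p$ to its leaves $L_1$. The other is directed from its leaves $L_{k-1}$ to its root $t$. For $x\in L_0$, mark the tree nodes whose subtree contains a neighbour of $x$ in $H$. Let $D_x$ be the set of unmarked nodes with a marked parent.

The IAF $I_H$ has as arguments the vertices of $H$, the tree nodes, and two further arguments $s,h$. Put $S=\{s\}$.

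- The certain attacks are the tree edges, $(p,p)$, $(p,h)$, and $(y,x)$ for all $x\in L_0$ and $y\in D_x\cup\{h\}$.
- The uncertain attacks are $(s,v)$ for all $v\notin\{s,t\}$, the edges of $H$ not touching $L_0$, and $(y,x)$ for each edge of $H$, in either direction, between $x\in L_0$ and $y$.

For a spanning subgraph $H'$ of $H$, the partial completion $I_H[H']$ resolves the attack belonging to each edge missing from $H'$. The attack is *added* if the edge touches $L_0$ and *removed* otherwise.

Each $D_x$ has $O(\deg(x)\log n)$ members. If the neighbours of $x$ are consecutive leaves in each tree, it has only $O(\log n)$ members. Indeed, the parent of each member is then an ancestor of the first or the last of those leaves.

**Proposition 3.** *In $I_H[H']$, addition of $(s,h)$ is not relevant, and its removal is relevant iff $H'$ has a cycle of length $k$.*

*Proof.* Here $W=V$ and $M=\{t\}$, and the only cycle of $G$ is the loop at $p$. So every feasible set contains $p$. Since $p\in C(h)$ and $h$ does not attack $s$, condition (d) fails.

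The out-neighbours of $h$ are the vertices $x\in L_0$. The path $p,h,x$ avoids $C(x)\setminus\{h\}$. So the test in (e) holds for $x$ iff some path from $p$ to $t$ avoids this set too.

Any path from $p$ to $t$ descends the first tree to some $y\in L_1$, follows edges of $H'$ to some $z\in L_{k-1}$, and ascends the second tree. It avoids $D_x$ iff $y$ and $z$ are neighbours of $x$ in $H$. It then avoids the rest of $C(x)$ iff $(x,y)$ and $(z,x)$ belong to $H'$. Hence the test holds iff $x$ lies on a $k$-cycle of $H'$. ∎

We next need a lower bound for Horn programs that certify the absence of a clique. The proof uses the approximation method of Razborov [19], with closed families as in [3]. Since programs may be recursive, an approximation can change several times, and we bound the number of changes.

**Lemma 3.** *Fix $k\ge3$, and take an atom for each pair of elements of $[\nu]$. Suppose a Horn program derives $g$ from the set of non-edges of a graph on $[\nu]$ iff the graph has no $k$-clique. Then it has $\Omega(\nu^k/(\log\nu)^{k(k+2)})$ rules.*

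*Proof.* Let the program have $\rho$ rules. We may assume that $\nu$ is large and $\rho\le\nu^k$. Put
$$c=(k-1)^{-(k-1)},\qquad q=\lceil 3kc^{-1}\ln\nu\rceil,\qquad\lambda=k!\,q^k .$$
Let $\mathcal U$ be the family of subsets of $[\nu]$ with fewer than $k$ elements. A *sunflower* consists of $q$ distinct sets whose pairwise intersections all equal one set, the *kernel*. Call a subfamily of $\mathcal U$ *closed* if it is upward closed in $\mathcal U$ and contains the kernel of each of its sunflowers. Intersections of closed families are closed, so each $\mathcal B\subseteq\mathcal U$ has a least closed superfamily $\operatorname{cl}(\mathcal B)$. We first prove three facts.

*(i) A closed family has at most $\lambda$ minimal members.* By the Erdős–Rado lemma [9], any family of more than $j!(q-1)^j$ sets of size $j$ contains a sunflower. Its kernel would contradict the minimality of its members. Now sum over $j<k$.

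*(ii) A strictly decreasing chain of closed families has at most $(\lambda+1)^k$ terms.* Let $\mathcal B'\subsetneq\mathcal B$ be closed, and let $X\in\mathcal B\setminus\mathcal B'$ have least size, say $j$. The families agree below size $j$. So they have the same minimal members below size $j$, and the minimal members of $\mathcal B'$ of size $j$ are minimal in $\mathcal B$. The set $X$ is also minimal in $\mathcal B$, since $\mathcal B'$ is upward closed. Thus the vector that counts minimal members of sizes $0,\dots,k-1$ decreases lexicographically. By (i), it has at most $(\lambda+1)^k$ values.

Say that a colouring $\chi:[\nu]\to[k-1]$ *satisfies* a family if it is injective on some member.

*(iii) A uniformly random $\chi$ satisfies $\operatorname{cl}(\mathcal B)$ but not $\mathcal B$ with probability at most $\nu^{-2k}$.* The closure is built by adding supersets, which does not affect satisfaction, and by adding at most $|\mathcal U|\le\nu^k$ kernels. Fix an injective colouring of a kernel. The members of its sunflower are then coloured injectively independently, each with probability at least $c$. So adding this kernel changes satisfaction with probability at most $(1-c)^q\le\nu^{-3k}$.

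We now assign a closed family $\mathcal F(a)$ to each atom $a$. Initially $\mathcal F(e)=\{X\in\mathcal U:e\subseteq X\}$ for each pair $e$, and $\mathcal F(a)=\mathcal U$ for every other atom. Suppose some rule $a\leftarrow b_1,\dots,b_t$ has
$$\mathcal F(a)\not\subseteq\mathcal D,\qquad\text{where }\mathcal D=\operatorname{cl}\bigl(\mathcal F(b_1)\cup\dots\cup\mathcal F(b_t)\bigr).$$
Declare *spoiled* every $k$-set that is the union of a minimal member of $\mathcal F(a)$ and a minimal member of $\mathcal D$. Then replace $\mathcal F(a)$ by $\mathcal F(a)\cap\mathcal D$. Repeat until no such rule remains.

Only heads of rules change. By (i) and (ii), the process stops after spoiling at most $\rho(\lambda+1)^{k+2}$ sets. It therefore suffices to show that all $\binom\nu k$ sets of size $k$ are spoiled.

Suppose $Q$ is never spoiled, and let $\Phi$ be the set of pairs not contained in $Q$. We claim that the following holds throughout:

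> If no member of $\mathcal F(a)$ is contained in $Q$, then $a$ is derivable from $\Phi$.

It holds initially. Consider a replacement after which no member of $\mathcal F(a)$ lies in $Q$. If both the old $\mathcal F(a)$ and $\mathcal D$ had members in $Q$, choose minimal ones $X$ and $X'$. Their union is not $Q$, as $Q$ is unspoiled. So it belongs to $\mathcal U$ and hence to both families, which is impossible.

Thus one of the two families has no member in $Q$. If it is the old $\mathcal F(a)$, then $a$ is already derivable. If it is $\mathcal D$, then every $b_i$ is derivable, and hence so is $a$. This proves the claim.

The graph with non-edges $\Phi$ has the clique $Q$, so $g$ is not derivable from $\Phi$. Hence the final $\mathcal F(g)$ is nonempty, and a random $\chi$ satisfies it with probability at least $c$. By (iii) and $\rho\nu^{-2k}<c$, we can fix a colouring $\chi$ with two properties:

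- it satisfies $\mathcal F(g)$;
- for each rule, it satisfies the final $\mathcal D$ only if it satisfies some $\mathcal F(b_i)$.

Consider the atoms whose final family is not satisfied by $\chi$. This set is closed under the rules, because finally $\mathcal F(a)\subseteq\mathcal D$ for every rule. It contains all monochromatic pairs and does not contain $g$. So $g$ is not derivable from the monochromatic pairs. But these are the non-edges of a $(k-1)$-partite graph, which has no $k$-clique. This is a contradiction. ∎

**Theorem 1.** *Fix an integer $\ell\ge1$ and put $k=2\ell+1$. There are arbitrarily large IAFs with $m=\Theta(n^{1+1/\ell})$, each with a singleton $S$ and an uncertain attack $r$, such that every Horn program detecting the irrelevance of $r$ has*
$$\Omega\!\left(\frac{nm}{(\log n)^{k(k+2)}}\right)=\Omega\!\left(\frac{m^{2-1/(\ell+1)}}{(\log m)^{k(k+2)}}\right)$$
*rules. Their possible attacks form an acyclic graph, apart from one self-attack.*

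*Proof.* We use the encoding of cliques by cycles from [14]. Let each of the $k$ layers of $H$ be a copy of $[\nu]^\ell$. For each layer and each tuple $(v_0,\dots,v_\ell)$, include an edge from $(v_0,\dots,v_{\ell-1})$ in that layer to $(v_1,\dots,v_\ell)$ in the next.

Order $L_1$ lexicographically, and order $L_{k-1}$ lexicographically from the last coordinate. The neighbours of each $x\in L_0$ are then consecutive in both trees. So $I_H$ has $n=\Theta(\nu^\ell)$ and $m=\Theta(\nu^{\ell+1})$. Take $r=(s,h)$.

Given a graph $J$ on $[\nu]$, let $H_J$ keep the edges whose tuple consists of distinct, pairwise adjacent vertices of $J$. The $k$-cycles of $H$ correspond to cyclic sequences of $k$ elements of $[\nu]$, and their edges correspond to windows of $\ell+1$ consecutive positions. Any two of the $2\ell+1$ positions share a window. Hence $H_J$ has a $k$-cycle iff $J$ has a $k$-clique.

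Let $\Pi$ detect the irrelevance of $r$, and take fresh atoms for the pairs in $[\nu]$. Definition 3 associates one fact with the absence of each edge of $H$. Add rules deriving that fact from each pair contained in the edge's tuple, or from the empty body if the tuple has a repetition.

These $O(\nu^{\ell+1})$ rules derive exactly the facts of $I_H[H_J]$ from the non-edges of $J$. By Proposition 3, the enlarged program derives $g$ iff $J$ has no $k$-clique. Lemma 3 gives the bound, since $nm=\Theta(\nu^k)$ and $\ell+1<k$. ∎

**Corollary 1.** *For no $\varepsilon>0$ is irrelevance always detected by Horn programs of size $O(m^{2-\varepsilon})$. The bound of Theorem 1 also holds for the length of any CNF formula, with any auxiliary variables, on which unit propagation from the resolved attacks reaches a conflict iff $r$ is irrelevant.*

*Proof.* For the first claim, choose $\ell$ with $1/(\ell+1)<\varepsilon$. For the second, treat literals as atoms. For each occurrence of a literal in a clause, derive it from the complements of the other literals of that clause. Derive $g$ from each complementary pair. This simulates unit propagation with a number of rules linear in the length of the formula. ∎

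For unrestricted algorithms we give reductions. Let $\mathcal X,\mathcal Y$ be lists of $N$ subsets of $[d]$ each. *Hitting Set* asks whether some $x\in\mathcal X$ meets every $y\in\mathcal Y$. *Orthogonal Vectors* asks whether some $x$ and $y$ are disjoint. The corresponding conjectures say that no single $\varepsilon>0$ gives time $O(N^{2-\varepsilon})$ for every constant $c$ and $d=c\log N$ [1]. The *$k$-Cycle hypothesis* says that no single $\varepsilon>0$ gives time $O(e^{2-\varepsilon})$ for detecting $k$-cycles in digraphs with $e$ edges, for all fixed $k$ [5].

**Proposition 4.** *Suppose the relevance of one action is decidable in time $O(m^{2-\varepsilon})$, where $0<\varepsilon<1$. Then Hitting Set is solvable in time $O((Nd)^{2-\varepsilon})$, and directed $k$-cycles are detectable in time $e^{2-\varepsilon}(\log e)^{O(1)}$ for each fixed $k\ge3$.*

*Proof.* For Hitting Set, let $S=\{s\}$ and $V=\{p,h\}\sqcup[d]\sqcup\mathcal X\sqcup\mathcal Y$. The certain attacks are $(p,p)$, $(p,h)$, all $(p,i)$, all $(h,x)$, the pairs $(i,x)$ with $i\notin x$, and the pairs $(i,y)$ with $i\in y$. The uncertain attacks are $(s,v)$ for $v\in V\setminus\mathcal Y$.

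Then $M=\mathcal Y$. For the removal of $(s,h)$, the test in (e) for $x$ deletes the coordinates outside $x$. It succeeds iff $x$ meets every $y$.

For cycles, colour coding [4] reduces the problem to $O(\log e)$ layered digraphs $H$ of size $O(e)$; see [14, Lemma 2.2]. Delete the vertices of $L_0$ that lack an in-neighbour or an out-neighbour, and discard $H$ if $L_0$ becomes empty. Then $I_H$ has size $O(e\log e)$, and Proposition 3 applies with $H'=H$. ∎

### 3.3 Listing all relevant actions

Cases (a)–(d) of Proposition 1 need only $O(n)$ cores in total. Case (e) appears to need a separate core for every certain attack $(u,v)$. We show that all certain attackers of $v$ can be handled together.

Let $U$ be feasible and $u\in U$. A *pivot* of $U$ for $u$ is an out-neighbour $v\in U\setminus\{u\}$ of $u$ with $C(v)\cap U\subseteq\{u\}$. Call $U$ a *witness* for $u$ if it has a pivot. Condition (e) says that $u$ has a witness. In that case $u\notin M$, since $(s,u)$ is possible.

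For $v\in W$ with $v\notin C(v)$, define
$$\begin{aligned}
X_v&=W\setminus C(v),\\
B_v&=\{x\in C(v)\cap W: x\text{ has an in-neighbour in }\operatorname{core}(X_v,\{v\})\cup\{x\}\},\\
Y_v&=\{y\in X_v:\text{every }x\in B_v\text{ is an in-neighbour of }y\}.
\end{aligned}$$
Note that $v\in Y_v$.

**Lemma 4.** *A vertex $u\notin M$ has a witness iff, for some $v\ne u$ as above,*

1. *$(u,v)$ is uncertain and $M\cup\{u,v\}\subseteq\operatorname{core}(X_v)$, or*
2. *$u\in B_v$ and $M\subseteq\operatorname{core}(X_v,Y_v)$.*

*Proof.* (⇐) In case 1, $\operatorname{core}(X_v)$ is a witness with pivot $v$. In case 2, let $U=\operatorname{core}(X_v,Y_v)\cup\{u\}$. Each member of $Y_v$ has the in-neighbour $u$. Since $U\supseteq\operatorname{core}(X_v,\{v\})\cup\{u\}$, the vertex $u$ also has an in-neighbour in $U$. So $U$ is feasible, and $v$ is a pivot.

(⇒) Let $U$ be an inclusion-maximal witness and $Z$ its set of pivots. If $(u,v)$ is uncertain for some $v\in Z$, then $U\subseteq\operatorname{core}(X_v)$ and case 1 holds. Assume therefore that $C(z)\cap U=\{u\}$ for all $z\in Z$.

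Put $U'=U\setminus\{u\}$. A backward walk inside $U'$ either reaches a cycle or stops at a vertex whose only in-neighbour in $U$ is $u$. Such a vertex is a pivot, so
$$U'=\operatorname{core}(U',Z).$$
Choose an in-neighbour $y\in U$ of $u$. By this equation we can choose $v\in Z$ with $y\in\operatorname{core}(U',\{v\})\cup\{u\}$. Since $U'\subseteq X_v$, we get $u\in B_v$.

The set $U\cup\operatorname{core}(X_v,\{v\})$ is feasible and has the pivot $v$. By maximality, $\operatorname{core}(X_v,\{v\})\subseteq U$.

Now let $x\in B_v\setminus\{u\}$. Then $x\notin U$, because $x\in C(v)$. The set $U\cup\{x\}$ is feasible by the inclusion just proved. By maximality it has no pivot, so $x\in C(z)$ for every $z\in Z$.

Thus every member of $B_v$ attacks every member of $Z$, that is, $Z\subseteq Y_v$. It follows that
$$M\subseteq U'=\operatorname{core}(U',Z)\subseteq\operatorname{core}(X_v,Y_v).\qquad∎$$

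On dense graphs many cores can be computed together. Let $\omega\in[2,3]$ be such that $n\times n$ zero-one matrices can be multiplied over the integers in time $O(n^\omega)$. One may take $\omega=2.372$ [20].

**Lemma 5.** *In a digraph with $n$ vertices, any $n$ given cores can be computed in total time $O(n^{(2\omega+4)/3})$.*

*Proof.* Let $\Delta=\lceil n^{(\omega-1)/3}\rceil$. For each query $(X,P)$ we keep a current set $U$, initially $X$. Some vertices of $U\setminus P$ are *exposed*, meaning that their incoming edges from $U$ are stored explicitly. All queries perform the following round together.

1. Count the in-neighbours in $U$ of every vertex. Call a vertex of $U\setminus P$ *light* if it has at most $\Delta$.
2. Choose a set $Q$ of $\Delta$ unexposed light vertices, or all of them if there are fewer.
3. Find the at most $\Delta^2$ vertices of $U$ with an edge into $Q$. Inspect all pairs between them and $Q$, and so expose $Q$.
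4. As long as an exposed vertex has no in-neighbour in $U$, delete it from $U$.

Steps 1 and 3 each use one matrix product for all queries. So steps 1–3 cost $O(n^\omega+n\Delta^3)=O(n^\omega)$ per round. With counters on the stored edges, step 4 costs $O(n\Delta)$ per query over all rounds.

For a fixed query, at most $n/\Delta$ rounds have $|Q|=\Delta$, and at most $n/\Delta$ rounds delete more than $\Delta$ vertices. In any other round, all light vertices are exposed, and every vertex of $U\setminus P$ that was not light keeps an in-neighbour. Then $U=\operatorname{core}(X,P)$.

So $2n/\Delta+1$ rounds suffice. The total time is $O(n^{\omega+1}/\Delta+n^2\Delta)=O(n^{(2\omega+4)/3})$. ∎

**Theorem 2.** *All $\mathtt{co}$-true-relevant and $\mathtt{co}$-false-relevant actions can be listed in time $O(\min\{nm,\ n^{(2\omega+4)/3}\})$, and hence in time $O(\min\{nm,n^{2.92}\})$.*

*Proof.* If a certain attack lies inside $S$, nothing is relevant. Otherwise compute the cores of $W$ and of all sets $W\setminus\{v\}$, $W\setminus C(v)$ and $W\setminus(C(v)\cup\{v\})$, together with all $\operatorname{core}(X_v,\{v\})$. Next compute all $B_v$ and $Y_v$, using linear time per vertex or two matrix products in total. Finally compute all $\operatorname{core}(X_v,Y_v)$.

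These are $O(n)$ cores, obtained one at a time or by Lemma 5. Proposition 1 and Lemma 4 then give all answers in time $O(n^2)$. ∎

## 4 Strong Relevance

In this section we show that listing the strongly relevant actions takes nearly linear time under complete semantics. We then show why this is unlikely under grounded semantics.

### 4.1 Strong relevance under complete semantics

The main task is to find all single deletions that push a member of $M$ out of the core.

**Lemma 6.** *Given a source-free digraph of size $m$ on a set $K\supseteq M$, all $x\in K$ with $M\not\subseteq\operatorname{core}(K\setminus\{x\})$ can be found in time $O(m\log m)$.*

*Proof.* Say that $x$ *cuts off* $t$ if every infinite backward walk from $t$ visits $x$. This is equivalent to $t\notin\operatorname{core}(K\setminus\{x\})$.

We maintain a partition of $K$ into blocks, each with a *root*, subject to two invariants:

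- every in-neighbour of a non-root vertex lies in that vertex's block;
- each block without its root is acyclic.

Start with singletons. If all in-neighbours of the root of a block $B$ lie in one other block $B'$, merge the two and keep the root of $B'$. The first invariant is preserved. So is the second: a cycle avoiding the new root cannot meet $B'$, since followed backwards it would stay in $B'$. Nor can it lie in $B$, since it would contain the old root, whose in-neighbours are in $B'$.

To find the merges, count for each vertex the consecutive pairs in its list of in-neighbours that lie in different blocks. Examine a vertex when its count is zero. On each merge, rename the vertices of the smaller block and update the pairs containing them. Each vertex is renamed $O(\log m)$ times, so the total time is $O(m\log m)$.

When no merge remains, every root is either *outer*, with in-neighbours in at least two blocks, or *inner*, with all in-neighbours in its own block. Every infinite backward walk from $t$ reaches the root $\rho$ of its block before leaving that block. Hence $x$ cuts off $t$ iff it lies on all paths from $\rho$ to $t$ within the block, or it cuts off $\rho$.

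An outer root is cut off by no other vertex $x$. To avoid $x$, step back into a block not containing $x$ and walk to its root. Repeat if that root is outer, and stay in its block forever if it is inner. An inner root is cut off by $x$ iff $x$ lies on every cycle through it.

Now add a start vertex with edges to all roots, delete the original edges into outer roots, and redirect the original edges into each inner root $\rho$ to a new copy $\rho'$. Recall that $x$ *dominates* $t$ if it lies on every path from the start to $t$. By the preceding paragraphs, $x$ cuts off $t$ iff it dominates $t$, or the root $\rho$ of $t$ is inner and $x$ dominates $\rho'$.

The dominators of a vertex are its ancestors in the dominator tree, which is computable in time $O(m\log m)$ [13]. One traversal of that tree finds the vertices that cut off some $t\in M$. ∎

**Theorem 3.** *For each $j\in\{\mathtt{co}\text{-true},\mathtt{co}\text{-false}\}$ attained by some completion, all strongly $j$-relevant actions can be listed in time $O(m\log m)$.*

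*Proof.* An action is strongly $\mathtt{co}$-true-relevant iff no feasible set remains after the opposite action. Let $K=\operatorname{core}(W)\supseteq M$. The opposite action has one of the following effects.

- Adding an attack inside $S$ always destroys feasibility.
- Adding $(s,v)$ or $(v,s)$ deletes $v$ from $W$.
- Removing $(u,v)$ deletes an edge of $G$.
- Removing the only possible attack from $S$ on $v$ puts $v$ into $M$. This destroys feasibility iff $v\notin K$.
- Every other action leaves $G$, $W$ and $M$ unchanged.

Deletions outside $G[K]$ are harmless. Subdivide each edge of $G[K]$, so that deleting an edge becomes deleting a vertex. Lemma 6 then settles the second and third cases.

An action is strongly $\mathtt{co}$-false-relevant iff it is forced by every violation that can occur. The lists of forced actions in Lemma 2 have total length $O(m)$ and can be built in linear time. It remains to count the lists that contain each action. ∎

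### 4.2 Strong relevance under grounded semantics

**Proposition 5.** *The strongly $\mathtt{gr}$-true-relevant actions can be listed in time $O(m^2)$. If they can be listed in time $O(m^{2-\varepsilon})$, where $0<\varepsilon<1$, then Orthogonal Vectors is solvable in time $O((Nd)^{2-\varepsilon})$.*

*Proof.* Suppose $S$ is grounded in a completion $F$. Then $K=\operatorname{core}(W)$ is feasible and $S$ is complete in $F_K$. In $F_K$, all attacks on $S$ are certain, and every possible attack from $S$ on their sources is present. By induction, each stage of the grounded iteration in $F$ is contained in the same stage in $F_K$. So $S$ is grounded in $F_K$.

Thus one can decide in linear time whether $S$ is grounded in some completion. Doing so after each action gives the upper bound.

For the reduction, assume that all $y\in\mathcal Y$ are nonempty, as otherwise the answer is immediate. Let $S=\{s,z,a_1,\dots,a_d\}$ and $V=\mathcal X\sqcup\mathcal Y$. The certain attacks are $(x,a_i)$ for $i\notin x$, $(a_i,y)$ for $i\in y$, all $(y,z)$, and all $(z,x)$. The attacks $(s,x)$ are uncertain. If all are present, $S$ is grounded.

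Suppose $x$ meets every $y$, and remove only $(s,x)$. The iteration accepts $s$, then the $a_i$ with $i\in x$, then $z$, and then the remaining $a_i$. So $S$ is still grounded.

Suppose instead that $x\cap y=\emptyset$, and consider any completion without $(s,x)$. Then $z$ can be accepted only after some $a_i$ with $i\in y$. That $a_i$ is attacked by $x$, so it can be accepted only after $z$. Hence $z$ is never accepted.

Therefore addition of $(s,x)$ is strongly $\mathtt{gr}$-true-relevant iff $x$ is disjoint from some $y$. ∎

## 5 Related Work and Discussion

The closest work is that of Xiong and Zhang [21], which builds on the polynomial algorithms for possible and necessary verification in [6,10]. Proposition 1 is a reformulation of their characterization, and the test $T(\emptyset,\emptyset)$ is possible verification. Their classification places relevance and strong relevance under complete semantics in P, alongside stability. Table 1 distinguishes these problems. We know of no earlier superlinear lower bound for any of them.

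**Table 1.** Bounds under complete semantics. The lower bound for Horn programs holds for $m=\Theta(n^{1+1/\ell})$ with $\ell$ fixed.

| Task | Upper bound | Lower bound |
|---|---|---|
| Horn program for stability | size $O(m)$ | |
| Horn program for irrelevance of one attack | size $O(nm)$ | $nm/(\log n)^{O(1)}$, unconditional |
| Listing strongly relevant actions | time $O(m\log m)$ | |
| Deciding one, or listing all, relevant actions | time $O(\min\{nm,n^{2.92}\})$ | no $O(m^{2-\varepsilon})$, under Hitting Set or $k$-Cycle |

Several ingredients are borrowed. For monotone circuits, the bound of Lemma 3 is due to Razborov [19] and Alon and Boppana [3], with better logarithmic factors. The connection between the approximation method and circuits with loops is also known [16]. Bessiere et al. [7] used monotone circuits to obtain lower bounds for unit propagation. Their translation has a polynomial overhead, which would erase a gap between linear and quadratic size, so we treated recursion directly.

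The encoding of cliques by cycles is due to Lincoln, Vassilevska Williams and Williams [14], and the set gadgets follow the usual pattern of [1]. In Lemma 6, the merging rule is the transformation $T_2$ of Hecht and Ullman [11]. The relation computed there is, in the reversed graph, the nontermination-sensitive postdominance of program analysis [12].

Theorem 1 concerns propagation only. For $\ell=1$ it gives a nearly cubic bound, while Theorem 2 gives a subcubic algorithm, so on dense frameworks it cannot extend to running time in general. Our lower bounds on running time are conditional. Several hypotheses of fine-grained complexity have recently been refuted [2,18], and for this reason Propositions 4 and 5 are stated as reductions. Theorems 1–3 depend on no such hypothesis.

## 6 Conclusions

Under complete semantics, the relevance test of Xiong and Zhang is optimal among Horn programs, up to polylogarithmic factors, at every density $m=\Theta(n^{1+1/\ell})$. Detecting that one attack has become irrelevant can need nearly quadratically many rules, although linearly many detect stability. The time bound $O(nm)$ for one query suffices to list every relevant action, and nearly linear time suffices to list every strongly relevant one.

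Two questions remain open. One is whether $nm$ is also tight for Horn programs at the intermediate densities. The other is whether relevance on dense frameworks can be decided in matrix multiplication time.
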